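# Minimum-Energy Distribution of Large Files among Heterogeneous Hosts: An Approximation Scheme for Adjustable Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-optimal ways of distributing a file have been known only for restricted systems, such as hosts with identical capacities or at most three peers. We treat large files in a fully connected system where every host has its own upload capacity, download capacity and power profile. A profile may be any efficiently computable nondecreasing function of the host's two rates that is bounded away from zero while the host is active.

If hosts may choose their rates and serve several hosts at once, we give a fully polynomial approximation scheme for the minimum energy per block, whose exact computation we show to be NP-hard. With $n$ clients and free on/off switching, the resulting schedule is within a factor $1+O(\epsilon)$ of every schedule, even one that uses network coding, once the file has $n^3/\epsilon^2$ blocks.

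Two further results concern hosts with on/off power profiles. If downloads are not a bottleneck, a linear program with $O(n^3)$ variables gives the exact energy per block, and two simultaneous receivers suffice. If each host must upload at full rate to one host at a time, no fully polynomial scheme exists unless P = NP, but the exact energy per block is computable in polynomial time for any fixed number of upload speeds.

## I. Introduction

A host that takes part in a file transfer draws much of its power simply by being on. The energy spent on distributing a software release or a video therefore depends on which hosts are awake together, and on how well they use that time.

Verma, Rizzo, Fernández Anta, Cuevas Rumín and Azcorra [1] posed this as a scheduling problem. They found optimal schemes when all upload and download capacities coincide, and nearly optimal ones for identical hosts that download faster than they upload. For hosts with different capacities they proved NP-hardness, and they simulated a scheme that ignores the differences. Sucevic, Andrew and Nguyen [3] allowed different upload capacities, but found the optimum only for up to three peers.

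Internet hosts are heterogeneous, and ignoring this can waste a factor proportional to their number (Section IV). We know of no earlier approximation guarantee for arbitrary capacities. This paper shows that, for large files and adjustable rates, the heterogeneous problem can be solved efficiently to any precision.

The energy per block is the value of a linear program with one variable for each way of operating the system and one constraint for each set of clients. To solve it, one has to find the most profitable way of operating the system when traffic is paid for at given link prices. For arbitrary prices this involves a facility-location choice of which hosts to wake. We show that it is enough to handle prices generated by a nested family of sets. For those prices, one dynamic program on a tree chooses the awake hosts, their partners and their rates together.

Our contributions, all for a fully connected network, are these.

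- **Main result.** With adjustable rates, the minimum energy per block has a fully polynomial approximation scheme (FPTAS). This holds for arbitrary capacities and arbitrary monotone power profiles with a positive minimum active power (Theorem 4).
- The energy per block determines the optimum for $\beta\ge n^3$ blocks up to a factor $1+18\sqrt{n^3/\beta}$ and a switching term of order $\sqrt\beta$, with or without coding (Theorems 2 and 3).
- For on/off hosts whose downloads are not a bottleneck, we compute the energy per block exactly. It is attained with at most two receivers at a time (Theorem 5).
- For on/off hosts under the full-rate rule of [1], we compute the energy per block exactly for any fixed number of upload speeds. For arbitrary speeds we give a $(2+\epsilon)$-approximation, and a quasi-polynomial approximation scheme that slows each uplink by at most a fraction $\epsilon$ (Theorem 6).
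- Exact computation is NP-hard under both rules, and the full-rate rule admits no FPTAS unless P = NP (Theorem 1).

Section II sets up the model and Section III states the results. Section IV works out two scenarios exactly. Section V discusses earlier work and Section VI lists what remains open. Proofs are in the Appendix.

## II. System Model, Problem Definition and Assumptions

### A. System Model and Assumptions

The set $\mathcal H$ of hosts consists of a server $S$ and a set $\mathcal C$ of $n\ge1$ clients. We write $N=n+1$. The server holds a file of $\beta$ equal blocks, and data is measured in blocks. Host $i$ has positive integer upload and download capacities $u_i$ and $d_i$, and $U=\sum_i u_i$. Each pair $(i,j)$ with $j\in\mathcal C$ and $i\ne j$ is a *link*. An *arborescence* is a spanning tree of links directed away from $S$.

A *state* $r$ assigns a rate $r_{ij}\ge0$ to each link, subject to
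$$a_i:=\sum_j r_{ij}\le u_i,\qquad b_j:=\sum_i r_{ij}\le d_j .$$
Host $i$ is *active* if $(a_i,b_i)\ne(0,0)$, and it is a *receiver* if $b_i>0$. We consider two models.

- In the **adjustable-rate model** all states are allowed. These are the usual capacity constraints of fluid models of peer-to-peer distribution [4], [5].
- In the **full-rate model** of [1], host $i$ either does not upload or uploads to a single host at rate exactly $u_i$. Here we assume that the links with $u_i\le d_j$ contain an arborescence, since otherwise distribution is impossible.

Host $i$ draws power $p_i(a_i,b_i)$. Its *profile* $p_i$ is nondecreasing in both arguments, vanishes at $(0,0)$, and is at least $1$ elsewhere. The constant $1$ only fixes the unit of power. At rational points, $p_i$ is rational and can be evaluated in polynomial time. The power of a state is
$$w(r)=\sum_i p_i(a_i,b_i).$$
This covers speed scaling with a static power term, as well as the load-dependent model simulated in [1].

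An *on/off profile* equals $P_i+\delta_i a_i$ whenever the host is active, for integers $P_i\ge1$ and $\delta_i\ge0$. We omit a charge per received block, because it is the same for all schemes without duplicate deliveries. Switching host $i$ on or off costs energy $\omega_i\ge0$, and $\Omega=\sum_i\omega_i$.

A *scheme* passes through finitely many states and leaves every client with the file. A host may forward a block only after receiving all of it. We write $E^*(\beta)$ for the infimum of the energy of all schemes.

Our lower bound also covers *coded* schemes. In these, a host sends arbitrary functions of what it holds, on a timetable that does not depend on the contents of the file. The schemes we construct are uncoded and *slotted*: each block transfer lies within one slot, and each slot uses only the links of one state. Slots may differ in length, as the general model of [1] permits.

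### B. Problem and its Complexity

For a set $X$ of clients, let $r(X)=\sum_{i\notin X,\,j\in X}r_{ij}$ be the rate entering $X$.

**Definition 1.** A *plan* assigns durations $t_r\ge0$ to finitely many states so that
$$\sum_r t_r\,r(X)\ge1\qquad\text{for every nonempty }X\subseteq\mathcal C. \tag{1}$$
Its *cost* is $\sum_r t_r w(r)$. The *energy per block* $e^*$ is the infimum of the costs of all plans.

Theorems 2 and 3 justify the name, since they give $e^*=\lim_{\beta\to\infty}E^*(\beta)/\beta$. Our problem is to find a plan of minimum or nearly minimum cost.

With $p_{\max}=\max_i p_i(u_i,d_i)$ we have
$$1/u_S\le e^*\le 2np_{\max}. \tag{2}$$
The lower bound follows from (1) with $X=\mathcal C$. The upper bound comes from the *single-link plan*, which operates the links of a usable arborescence one at a time until each has carried one unit. It uses rate $1$ in the adjustable-rate model and rate $u_i$ in the full-rate model.

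The hardness proof of [1] is for a given file and slots of a fixed length. Hardness persists for large files and arbitrary slot lengths.

**Theorem 1.** *Computing $e^*$ is NP-hard in both models. In the full-rate model, $e^*$ has no FPTAS unless P = NP. Both statements hold for on/off profiles with all $\delta_i=0$.*

The proof is in Appendix B.

### C. Prices

A *price system* $z$ gives a weight $z_X\ge0$ to each nonempty $X\subseteq\mathcal C$. Its total is $|z|=\sum_X z_X$. It induces the link prices
$$y^z_{ij}=\sum_{X:\ j\in X,\ i\notin X}z_X .$$
The *revenue* of a state is $y^z\cdot r=\sum_X z_X\,r(X)$.

**Definition 2.** A price system is a *certificate* if $y^z\cdot r\le w(r)$ for every state of the model. It is *laminar* if any two sets of positive weight are disjoint or nested.

A laminar system has at most $2n-1$ sets of positive weight. Multiplying (1) by $z_X$ and summing over $X$ gives
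$$e^*\ge|z|\qquad\text{for every certificate } z. \tag{3}$$

## III. Theoretical Analysis

We first relate plans to schemes. We then compute plans for adjustable rates, for unconstrained downloads, and for full-rate uploads.

### A. From Plans to Schemes

The two theorems of this subsection hold in both models and for all profiles. They adapt standard methods (see Section V) and are proved in Appendix C.

#### 1) Lower Bound

**Theorem 2.** *Every scheme for $\beta$ blocks, coded or not, consumes energy at least $\beta e^*$.*

#### 2) Distribution Schemes

Algorithm 1 repeats a scaled copy of a plan in rounds and moves each block one hop per round.

**Algorithm 1: Scheme obtained from a plan**

1. Reduce the plan to at most $2n$ states, each using at most $2N$ links (Lemma 3).
2. Set $g=\lceil\sqrt{n\beta}\,\rceil$. A round has one slot of length $(g+8n^2)t_r$ for each state $r$.
3. Let $c_{ij}=\sum_r\lfloor(g+8n^2)t_r r_{ij}\rfloor$. Find arborescences $T_1,\dots,T_g$ that together use each link $(i,j)$ at most $c_{ij}$ times.
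4. Split the file into batches of $g$ blocks, the last possibly shorter.
5. In round $l+h-1$, each client at depth $h$ in $T_k$ receives block $k$ of batch $l$ from its parent in $T_k$.

**Theorem 3.** *If $\beta\ge n^3$, Algorithm 1 turns a plan of cost $e$ into a slotted scheme of energy at most*
$$\big(\beta+18\sqrt{n^3\beta}\,\big)\,e+8\sqrt{n\beta}\;\Omega .$$
*For a rational plan, a description of the scheme is computed in time polynomial in the input size, the size of the plan and $\log\beta$.*

### B. Adjustable Rates

The following is our main result.

**Theorem 4.** *In the adjustable-rate model, for arbitrary capacities and arbitrary profiles as in Section II-A, a plan of cost at most $(1+\epsilon)e^*$ can be computed in time polynomial in the input size and $1/\epsilon$.*

**Corollary 1.** *In the same setting, let $0<\epsilon\le1$ and $\beta\ge\epsilon^{-2}\max\{n^3,\ n(\Omega/e^*)^2\}$. One can compute a slotted scheme whose energy is at most $1+45\epsilon$ times that of any scheme, coded or not. The running time is polynomial in the input size, $\log\beta$ and $1/\epsilon$.*

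The corollary follows from Theorems 2–4, because $(1+\epsilon)(1+18\epsilon)+8\epsilon\le1+45\epsilon$. The theorem rests on two lemmas.

#### 1) Reduction to Laminar Prices

**Definition 3.** Let $\rho\ge1$. A *$\rho$-test* takes a rational laminar $z$ with $0<|z|\le2np_{\max}$. It either returns a state with $y^z\cdot r>w(r)$ or correctly asserts that $e^*\ge|z|/\rho$.

Algorithm 2 searches over arbitrary link prices $y$, but replaces them by smaller laminar prices before each test. A state that is profitable at the smaller prices is also profitable at $y$, so the search can continue. If the test finds no such state, it has established a lower bound on $e^*$. Below, $y(T)$ is the total price of the links of $T$.

**Algorithm 2: Plan obtained from a $\rho$-test, with tolerance $\eta$**

1. Set $lo=0$ and $hi=2np_{\max}$. Let $t$ be the single-link plan.
2. If $hi-lo\le\eta$, output $t$. Otherwise set $\Lambda=(lo+hi)/2$ and $\mathcal R=\emptyset$.
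3. Run the ellipsoid method in the space of link prices, answering each query $y$ as follows.
   - If $y$ violates $y_{ij}\ge0$ for some link, or $y(T)\ge\Lambda$ for some arborescence $T$, answer with that inequality.
   - Otherwise compute a laminar $z$ with $|z|=\Lambda$ and $y^z\le y$, and apply the test to $z$.
   - If the test returns a state $r$, add $r$ to $\mathcal R$ and answer with the inequality $y\cdot r\le w(r)$. If it does not, abort the run.
4. If the run was aborted, set $lo=\Lambda$. Otherwise set $hi=\Lambda$, and let $t$ be a cheapest vertex of the polyhedron of plans on $\mathcal R$. Go to step 2.

**Lemma 1.** *Suppose that all states returned by a $\rho$-test have encoding length at most $\varphi$. Then Algorithm 2 outputs a plan of cost at most $\rho e^*+\eta$. The number of tests, the size of their inputs and the remaining work are polynomial in the input size, $\varphi$ and $\log(1/\eta)$.*

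#### 2) The Best State under Laminar Prices

Fix rates $\sigma=(\sigma_1,\dots,\sigma_q)$. A *pattern* is a multiset of *connections*. Each connection has a link and a type $s\in\{1,\dots,q\}$, and adds $\sigma_s$ to the rate $r_{ij}$ of its link. Let $\mathbf a_i,\mathbf b_i\in\mathbb Z_{\ge0}^q$ count, by type, the connections that leave and enter host $i$.

Suppose host $i$ has a cost function $f_i$ with values in $\mathbb Q\cup\{+\infty\}$, computable in polynomial time, with $f_i(\mathbf 0,\mathbf 0)=0$. The *profit* of a pattern is $y^z\cdot r-\sum_i f_i(\mathbf a_i,\mathbf b_i)$.

**Lemma 2.** *If $z$ is laminar and $M\ge1$, one can find a pattern that is at least as profitable as every pattern with at most $M$ connections. The time is $(M+1)^{O(q)}$ times a polynomial in the size of the data.*

Theorem 4 uses Lemma 2 with a single type, a small quantum of rate. Both lemmas and the theorem are proved in Appendix D.

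### C. Downloads Are Not a Bottleneck

**Theorem 5.** *Assume on/off profiles and $d_j\ge\sum_{i\ne j}u_i$ for every client $j$. Then the two models have the same $e^*$. It is attained by a full-rate plan in which every state has at most two receivers. Such a plan is obtained from a linear program with $O(n^3)$ variables and constraints.*

The program has one phase for each unordered pair $\pi$ of hosts, of length $\ell_\pi\ge0$. For each link $(i,j)$ with $j\in\pi$, the variable $\tau^\pi_{ij}\ge0$ is the time during which $i$ serves $j$ in that phase. The program minimizes
$$\sum_\pi\Big(\ell_\pi\sum_{j\in\pi}P_j+\sum_{i\notin\pi}\sum_jP_i\tau^\pi_{ij}+\sum_{i,j}\delta_iu_i\tau^\pi_{ij}\Big) \tag{4}$$
subject to two conditions:

- $\sum_j\tau^\pi_{ij}\le\ell_\pi$ for all $i$ and $\pi$;
- for each client separately, there is a unit flow from $S$ to that client within the link capacities $u_i\sum_\pi\tau^\pi_{ij}$.

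Two receivers suffice because laminar prices behave like distances in a tree. Each uploader wants to serve the farthest active host, and two hosts contain a farthest one for everybody. The proof is in Appendix E.

### D. Full-Rate Uploads

**Theorem 6.** *Consider the full-rate model with on/off profiles and arbitrary download capacities, and let $0<\epsilon\le1/2$. The running times below omit a factor polynomial in the input size.*

*(a) If the upload capacities take $q$ distinct values, an optimal plan can be found in time $N^{O(q)}$.*

*(b) For arbitrary upload capacities, one can find in time $N^{O(\epsilon^{-1}\log(N/\epsilon))}$ reduced capacities $\tilde u_i\in[(1-\epsilon)u_i,u_i]$, and a full-rate plan for them of cost at most $(1+O(\epsilon))e^*$. Here $e^*$ refers to the original capacities.*

*(c) For arbitrary upload capacities, a plan of cost at most $(2+\epsilon)e^*$ with one receiver per state can be found in time polynomial in $1/\epsilon$.*

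The proof is in Appendix F. The systems solved in [1] have $q=1$ and a common download capacity.

## IV. Performance Evaluation

We evaluate two scenarios analytically, without simulation. Both have on/off profiles with $\delta_i=0$, and the values hold in both models.

### A. Homogeneous Scenario

Let $u_i=d_i=1$ for all hosts. Running a chain from $S$ through all clients for one time unit is a plan of cost $\sum_iP_i$. Placing weight $P_j$ on each $\{j\}$ and adding weight $P_S$ on $\mathcal C$ gives a certificate with the same total. Hence $e^*=\sum_iP_i$, which agrees with the optimum of [1] for $\beta\ge n$.

### B. Heterogeneous Scenario

Let $n\ge3$, let all $P_i=1$, and let downloads be unconstrained. One client $F$ has upload capacity $n-2$. Every other host, including the server, has upload capacity $1$.

| Scheme | Energy per block |
|---|---|
| Best centralized scheme | $2n$ |
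| Collaborative scheme of [1], with unit slots | $n+1$ |
| Optimum | $3$ |

A centralized scheme sends $n$ copies at rate at most $1$ with at least two hosts on, and serving the clients in turn attains this bound. The scheme of [1] keeps each host on for $\beta$ slots.

To reach cost $3$, take each of the $n-1$ slow clients $j$ in turn, and run $S\to j$, $F\to j$ and $j\to F$ together for time $1/(n-1)$. A set $X$ without $F$ receives one unit for each member. A set containing $F$ receives $1/(n-1)$ from each state: from $S$ if $j\in X$, and from $j$ otherwise. So (1) holds.

For the lower bound, put weight $1/(n-1)$ on each singleton and $2-1/(n-1)$ on $\mathcal C$. The total is $3$. A state with $k\ge2$ active hosts has power $k$ and total rate at most $n+k-3$. Its revenue is at most:

- $1+\frac{k-2}{n-1}$ if the server is off;
- $2$ if the server is active and $k=2$, since only the server can then upload;
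- $3+\frac{k-3}{n-1}$ if the server is active and $k\ge3$.

Each bound is at most $k$, so the weights form a certificate. Thus a single fast peer raises the gain over centralized distribution from less than $2$ to $2n/3$, provided that the schedule takes it into account.

## V. Related Work

**Energy in file distribution.** The problem and the full-rate model come from Verma et al. [1]. Their later journal paper [2] also obtains optimal schemes for restricted versions. Sucevic et al. [3] minimize total on-time with heterogeneous uplinks, exactly for up to three peers and heuristically beyond. Theorem 5 minimizes weighted on-time per block for any number of peers, provided that peers may be switched on and off repeatedly. Completion time, rather than energy, is studied in [4], [5].

**Steady-state broadcast.** Cut conditions over time-shared link activations appear in work on minimum-energy coded multicast [6] and on wireless broadcast capacity [7]. Beaumont et al. [8] turn steady-state linear programs into asymptotically optimal periodic broadcasts by packing trees. Definition 1 and Theorems 2 and 3 follow this line of work. That coding gives no asymptotic gain in broadcast is a consequence of Edmonds' packing theorem [11].

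**Optimization tools.** Laminar duals for arborescences are due to Edmonds [9] and Fulkerson [10]. Approximate separation for linear programs with many columns goes back to Karmarkar and Karp [14]. Running the ellipsoid method until a subroutine succeeds is the idea of Carr et al. [15]. Bounding the support of a vertex by the size of a laminar family is familiar from Jain [16]. Lemma 4 is a directed form of the folklore fact that every vertex of a tree has a farthest vertex at an end of a fixed diameter.

What we add is the reduction of the energy problem to laminar prices, and the solution of the joint activation and rate problem for those prices.

## VI. Conclusions

For large files on a fully connected network with adjustable rates, heterogeneous capacities and power profiles do not prevent efficient near-optimal scheduling. An FPTAS exists, and exact optimization is NP-hard. Forcing hosts to upload at full rate makes the problem harder, in that it rules out an FPTAS unless P = NP.

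Two questions remain open. We do not know whether the full-rate model has a polynomial-time approximation scheme for arbitrary speeds. Our guarantees also do not cover files with fewer than $n^3$ blocks.

## Appendix

### A. Known Results Used

**Fact 1** ([9], [10]). For any link prices $y\ge0$ there is a laminar $z$ with $y^z\le y$ and $|z|=\min_Ty(T)$, the minimum being over arborescences. For rational $y$, both $z$ and a minimizing $T$ can be computed in polynomial time.

An arborescence enters every nonempty $X\subseteq\mathcal C$, so $y^z(T)\ge|z|$ for all $z$ and $T$. Fact 1 therefore gives:
$$\text{for every } z \text{ there is a laminar } z' \text{ with } y^{z'}\le y^z \text{ and } |z'|\ge|z|. \tag{5}$$

**Fact 2** ([11], [12]). Suppose that integer link capacities $c$ satisfy $c(X)\ge g$ for every nonempty $X\subseteq\mathcal C$. Then there are $g$ arborescences that together use each link $(i,j)$ at most $c_{ij}$ times. A list of them, with multiplicities, can be computed in polynomial time.

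**Fact 3** ([13, Ch. 6]). Given a dimension and a bound $\varphi$, the ellipsoid method queries rational points and runs in time polynomial in these two numbers. If every query is answered with a linear inequality of encoding length at most $\varphi$ that the queried point violates, then the answers have no common solution. Moreover, given polynomial-time separation, an optimal vertex of a feasible linear program in nonnegative variables with a finite optimum can be found in polynomial time.

### B. NP-hardness (Theorem 1)

*Both models.* We reduce from Subset Sum [17]. The input consists of positive integers $x_1,\dots,x_m\le D$, and the question is whether some subset sums to $D$. Put $W=6mD^2$ and create these hosts.

| Host | Upload | Download | Power |
|---|---|---|---|
| $S$ | $W$ | – | $2D$ |
| $H_i$, $1\le i\le m$ | $x_i$ | $W$ | $x_i$ |
| $R$ | $1$ | $D$ | $D$ |

Suppose that a subset sums to $D$. Let $S$ serve each $H_i$ for time $1/W$, and let the hosts of the subset serve $R$ together for time $1/D$. Every set containing some $H_i$ receives a unit from $S$, and $\{R\}$ receives a unit too. This is a full-rate plan of cost at most $3mD/W+2=2+1/(2D)$.

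Suppose that no subset sums to $D$. We claim that weight $2+1/D$ on $\{R\}$ is a certificate, even for adjustable rates. Consider a state in which $R$ receives at rate $v\in(0,D]$. If $S$ is active, the power is at least $3D\ge(2+1/D)v$. Otherwise, let $s\ne D$ be the sum of $x_i$ over the active $H_i$. Then $v\le\min\{s,D\}$, and the power is
$$D+s\ge2\min\{s,D\}+1\ge(2+1/D)v.$$
By (3), $e^*\ge2+1/D$ in both models.

*No FPTAS for full rates.* We reduce from 3-Partition, which is NP-hard even with polynomially bounded numbers [17]. The input consists of integers $x_1,\dots,x_{3m}\in(D/4,D/2)$ with sum $mD$. The question is whether they split into $m$ groups of sum $D$. Put $V=mD+1$, $W=mV+1$ and $Q=10m(mV)^2$.

| Host | Upload | Download | Power |
|---|---|---|---|
| $S$ | $W$ | – | $1$ |
| $H_i$, $1\le i\le3m$ | $x_i$ | $W$ | $1$ |
| $G_l$, $1\le l\le m$ | $V$ | $D$ | $Q$ |
| $R$ | $W$ | $mV$ | $Q$ |

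Suppose that a partition exists. Let $S$ serve each $H_i$ for time $1/W$. Then let group $l$ serve $G_l$, for all $l$ simultaneously, for time $1/D$. During a part of this period of length $1/(mV)$, let all the $G_l$ also serve $R$.

A set containing some $H_i$ receives a unit from $S$. Any other set containing some $G_l$ receives a unit from group $l$, and $\{R\}$ receives a unit from the $G_l$. Hence
$$e^*\le Q\Big(\frac mD+\frac1{mV}\Big)+9m .$$

Suppose that no partition exists. Put weight $Q/D$ on each $\{G_l\}$ and $Q/(mV-1)$ on $\{R\}$. Only the $H_i$ can serve the $G_l$, and $S$ cannot serve $R$. Consider a state in which $k$ of the $G_l$ are active, and let $\chi\in\{0,1\}$ indicate whether $R$ is active. Its power is at least $Q(k+\chi)$.

If $k<m$, then $R$ receives at rate at most $(m-1)V+mD=mV-1$, so the revenue is at most $Q(k+\chi)$. If $k=m$, the $G_l$ receive at total rate at most $mD-1$, since otherwise we would have a partition. Because $mV-1\ge D$, the revenue is then at most
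$$Q\Big(m-\frac1D\Big)+\chi Q\Big(1+\frac1{mV-1}\Big)\le Q(m+\chi).$$
The weights are thus a certificate, and $e^*\ge Q\big(m/D+1/(mV-1)\big)$.

The bounds for the two cases are polynomially bounded and differ by more than $m$. An FPTAS would distinguish them in polynomial time. ∎

### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The hosts of a nonempty $X\subseteq\mathcal C$ begin with no information about the file and end with all of it. The data entering $X$ therefore determine the file, so they amount to at least $\beta$ blocks. Let $t_r$ be the time spent in state $r$, divided by $\beta$. Then $t$ is a plan, and the energy is at least $\beta$ times its cost. ∎

**Lemma 3.** *(i) A vertex of the polyhedron of plans on a finite set of states has at most $2n-1$ positive coordinates.*

*(ii) Every plan can be replaced, at no greater cost, by one with at most $2n$ states, each using at most $2N$ links. For rational plans this takes polynomial time.*

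*Proof.* (i) Let $t$ be a vertex with support $\Sigma$, and put $v_X=(r(X))_{r\in\Sigma}$. The vectors $v_X$ of the sets that are tight in (1) span $\mathbb R^\Sigma$. So the cone that they generate has full dimension.

Take any $v=\sum_Xz_Xv_X$ in this cone, with $z\ge0$ supported on tight sets. Let $z'$ be given by (5), and put $v'=\sum_Xz'_Xv_X$. The coordinates of $v$ and $v'$ are $y^z\cdot r$ and $y^{z'}\cdot r$, so $v'\le v$. On the other hand,
$$t\cdot v'\ge|z'|\ge|z|=t\cdot v .$$
Since $t$ is positive on $\Sigma$, we get $v'=v$. The cone is therefore covered by finitely many subspaces, each spanned by the vectors of one laminar family. One of them must have full dimension, so $|\Sigma|\le2n-1$.

(ii) A full-rate state uses at most $N$ links. An adjustable-rate state lies in the polytope of all states with the same $a_i$ and $b_i$, on which $w$ is constant. This polytope is defined by nonnegativity and at most $2N$ equations, so each of its vertices uses at most $2N$ links.

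Write each state of the plan as a convex combination of at most $N^2+1$ such vertices, and divide its duration accordingly. Then take a cheapest vertex plan on the resulting states and apply (i). The decomposition is the algorithmic form of Carathéodory's theorem [13]. The last step is polynomial by Fact 3, because (1) is separated by minimum cuts. ∎

*Proof of Theorem 3.* After step 1 of Algorithm 1, at most $4nN\le8n^2$ pairs of a state and a link have positive rate. Rounding down loses less than one block for each pair. By (1), $c(X)\ge(g+8n^2)-8n^2=g$, so Fact 2 supplies the arborescences.

In one round, each link of each $T_k$ carries at most one block on behalf of $T_k$. Link $(i,j)$ thus carries at most $c_{ij}$ blocks. By the definition of $c_{ij}$, they can be divided among the slots and sent whole, at rate $r_{ij}$ in the slot of $r$. A client that sends a block has received it in the preceding round.

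Each link sends its blocks back to back from the start of the slot. The rates are then always those of $r$ with some links turned off. This is an allowed state, and by monotonicity its power is at most $w(r)$. Each host switches at most twice per slot. A round therefore consumes at most $(g+8n^2)e+4n\Omega$.

There are at most $\lceil\beta/g\rceil+n-1\le\beta/g+n$ rounds. For $\beta\ge n^3$,
$$\Big(\frac\beta g+n\Big)(g+8n^2)=\beta+\frac{8n^2\beta}g+ng+8n^3\le\beta+(8+2+8)\sqrt{n^3\beta},$$
and $4n(\beta/g+n)\le8\sqrt{n\beta}$. This gives the energy bound. The scheme is described by the slots of one round and the list from Fact 2. ∎

### D. Proofs of Lemmas 1 and 2 and Theorem 4

*Proof of Lemma 1.* Step 3 of Algorithm 2 is implemented with Fact 1, scaling $z$ down to total $\Lambda$ if necessary. We show that $lo\le\rho e^*$ and $\mathrm{cost}(t)\le hi$ hold throughout. Both hold initially. An aborted run preserves them by Definition 3.

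Consider a run that is not aborted. Every answer was violated by its query. For an answer produced by the test, this is because $y\cdot r\ge y^z\cdot r>w(r)$. By Fact 3, the system
$$y\ge0,\qquad y(T)\ge\Lambda\ \text{ for all }T,\qquad y\cdot r\le w(r)\ \text{ for all }r\in\mathcal R \tag{6}$$
has no solution.

Suppose that no plan on $\mathcal R$ costs less than $\Lambda$. The dual of the cheapest-plan problem on $\mathcal R$ maximizes $|z|$ subject to $y^z\cdot r\le w(r)$ for $r\in\mathcal R$. It is feasible, as $z=0$ shows, so it is either unbounded or has value at least $\Lambda$. In both cases it has a solution $z$ with $|z|\ge\Lambda$. Since $y^z(T)\ge|z|$, the vector $y^z$ solves (6), a contradiction. Step 4 therefore finds a plan of cost less than $\Lambda$.

At termination, $\mathrm{cost}(t)\le lo+\eta\le\rho e^*+\eta$. The number of bisection steps is $O(1+\log(np_{\max}/\eta))$. Each has polynomial complexity by Facts 1 and 3. ∎

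*Proof of Lemma 2.* Add sets of weight zero to the support of $z$ to obtain a binary tree of sets, with root $\mathcal H$ and the singletons as leaves. Set $f_S(\mathbf a,\mathbf b)=+\infty$ for $\mathbf b\ne\mathbf 0$.

A *partial pattern* on a tree set $X$ consists of connections between hosts of $X$, together with *open* connections. An open outgoing connection has a sender in $X$ and an unspecified receiver outside $X$. An open incoming connection is defined symmetrically. The value of a partial pattern is
$$\sum_{Y\subseteq X}z_Y\cdot(\text{rate entering }Y)-\sum_{i\in X}f_i(\mathbf a_i,\mathbf b_i),$$
where open connections are counted in both sums.

Consider the partial patterns in which at most $M$ connections of each type leave, and at most $M$ enter, each tree set $Y\subseteq X$. For $\mathbf a,\mathbf b\in\{0,\dots,M\}^q$, let $\Phi_X(\mathbf a,\mathbf b)$ be the largest value among those with $\mathbf a$ open outgoing and $\mathbf b$ open incoming connections. At a leaf,
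$$\Phi_{\{i\}}(\mathbf a,\mathbf b)=z_{\{i\}}\,\sigma\cdot\mathbf b-f_i(\mathbf a,\mathbf b).$$
If $X$ has children $X_1$ and $X_2$, we claim that
$$\Phi_X(\mathbf a,\mathbf b)=z_X\,\sigma\cdot\mathbf b+\max\big\{\Phi_{X_1}(\mathbf a',\mathbf b')+\Phi_{X_2}(\mathbf a'',\mathbf b'')\big\}. \tag{7}$$
The maximum is over $\mathbf a',\mathbf b',\mathbf a'',\mathbf b'',\mathbf c,\mathbf c'\in\{0,\dots,M\}^q$ such that, coordinatewise,
$$\mathbf c\le\min(\mathbf a',\mathbf b''),\qquad \mathbf c'\le\min(\mathbf a'',\mathbf b'),$$
$$\mathbf a=\mathbf a'+\mathbf a''-\mathbf c-\mathbf c',\qquad\mathbf b=\mathbf b'+\mathbf b''-\mathbf c-\mathbf c' .$$

To prove "$\le$", restrict a partial pattern on $X$ to the two children. Let $\mathbf c$ count its connections from $X_1$ to $X_2$, and let $\mathbf c'$ count those in the other direction. These connections become open on both sides.

To prove "$\ge$", take partial patterns on the two children. Join $\mathbf c$ open outgoing connections of $X_1$ to open incoming connections of $X_2$ of the same types, and join $\mathbf c'$ in the other direction. The pairing does not affect the value. Indeed, a connection from $X_1$ to $j\in X_2$ enters exactly the tree sets $Y$ with $j\in Y\subseteq X_2$, whoever its sender is.

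We evaluate (7) from the leaves upward and trace back from $\Phi_{\mathcal H}(\mathbf 0,\mathbf 0)$. Every pattern with at most $M$ connections is among those considered. Each of the $n$ internal nodes requires at most $(M+1)^{6q}$ combinations. ∎

*Proof of Theorem 4.* Assume $\epsilon\le1/2$ and put $\kappa=\epsilon^2/(2nN^2)$. We construct a $(1-\epsilon)^{-2}$-test.

Given a laminar $z$ with $|z|=\Lambda$, discard all weights below $\epsilon\Lambda/(2n)$. Call the result $z'$, and write $y=y^{z'}\le y^z$. Fewer than $2n$ sets have positive weight, so
$$|z'|\ge(1-\epsilon)\Lambda,\qquad y_{ij}\in\{0\}\cup\Big[\frac{\epsilon\Lambda}{2n},\,\Lambda\Big]\ \text{ for every link.} \tag{8}$$

For each integer power of two $\theta\in[\kappa/(2\Lambda),\,\kappa U]$, apply Lemma 2 to $z'$ with $q=1$, $\sigma_1=\theta$ and $M=\lceil2/\kappa\rceil$. Use $f_i(a,b)=p_i(a\theta,b\theta)$ if $a\theta\le u_i$ and $b\theta\le d_i$, and $f_i(a,b)=+\infty$ otherwise. A pattern of positive profit is a state with $y^z\cdot r\ge y\cdot r>w(r)$. If one is found, the test returns it. Otherwise it asserts that $e^*\ge(1-\epsilon)^2\Lambda$.

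By (3) and (8), the assertion is correct if $(1-\epsilon)z'$ is a certificate. Suppose that it is not, so that some state satisfies
$$(1-\epsilon)\,y\cdot r>w(r). \tag{9}$$
We show that the test then finds a pattern of positive profit.

Turn off all links of price zero. By monotonicity, (9) still holds. Let $v$ be the total remaining rate. The state is nonzero, so $\Lambda v\ge y\cdot r>w(r)\ge1$. Hence $1/\Lambda<v\le U$. By (8), we also have $y\cdot r\ge\epsilon\Lambda v/(2n)$.

Let $\theta$ be the power of two in $(\kappa v/2,\,\kappa v]$, which is one of the values tried. Round every rate down to a multiple of $\theta$, obtaining a state $r'$. It is a pattern with at most $v/\theta\le M$ connections. The revenue lost is at most
$$N^2\theta\Lambda\le\frac{\epsilon^2\Lambda v}{2n}\le\epsilon\,y\cdot r .$$
Therefore $y\cdot r'\ge(1-\epsilon)\,y\cdot r>w(r)\ge w(r')$, and Lemma 2 finds a pattern of positive profit. The test is thus correct.

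Since $\Lambda\le2np_{\max}$, polynomially many values of $\theta$ are tried, and all returned states have polynomial encoding length. Also $M=O(n^3/\epsilon^2)$, so the test runs in polynomial time.

Apply Lemma 1 with $\eta=\epsilon/u_S$, which is at most $\epsilon e^*$ by (2). The plan costs at most $\big((1-\epsilon)^{-2}+\epsilon\big)e^*\le(1+7\epsilon)e^*$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof. ∎

### E. Proof of Theorem 5

Extend the link prices by $y^z_{ii}=y^z_{iS}=0$.

**Lemma 4.** *Let $z$ be laminar, let $y=y^z$, and let $A$ be a nonempty set of hosts. There are $j_1,j_2\in A$ such that $y_{ij}\le\max\{y_{ij_1},y_{ij_2}\}$ for all $i,j\in A$.*

*Proof.* Put $h_j=\sum_{X\ni j}z_X$ and $\mu(i,j)=\sum_{X\ni i,j}z_X$. Then $y_{ij}=h_j-\mu(i,j)$ for all hosts $i,j$.

The sets of positive weight that contain a host $k$ form a chain. Those that also contain $i$ form an upper part of this chain, and so do those that also contain $j$. Hence
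$$\mu(i,j)\ge\min\{\mu(i,k),\mu(k,j)\}. \tag{10}$$

Choose $j_1\in A$ to maximize $h_j$, and then $j_2\in A$ to maximize $y_{j_1j}$. Fix $i,j\in A$. If $\mu(i,j_1)\le\mu(i,j)$, then $y_{ij}\le y_{ij_1}$ and we are done.

Otherwise, (10) with $k=j_1$ gives $\mu(j_1,j)\le\mu(i,j)$. Hence $y_{ij}\le y_{j_1j}\le y_{j_1j_2}$. Applying (10) to $\mu(j_1,j_2)$ with $k=i$, and using $h_{j_2}\le h_{j_1}$, we get
$$y_{j_1j_2}\le h_{j_2}-\min\{\mu(i,j_1),\mu(i,j_2)\}\le\max\{y_{ij_1},y_{ij_2}\}.$$
This proves the lemma. ∎

*Proof of Theorem 5.* Let $\mathcal R_2$ be the finite set of full-rate states with at most two receivers, and let $e_2$ be the least cost of a plan on $\mathcal R_2$. Clearly $e^*\le e_2$ in both models. By linear programming duality and (5), there is a laminar $z$ with $|z|\ge e_2$ whose prices $y=y^z$ satisfy $y\cdot r\le w(r)$ on $\mathcal R_2$. We show that $z$ is a certificate in the adjustable-rate model.

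Let $r$ be any nonzero state, with active set $A$, and put $\bar y_i=\max_{j\in A}y_{ij}$. Then
$$y\cdot r-w(r)\le\sum_{i\in A}u_i\max\{0,\bar y_i-\delta_i\}-\sum_{i\in A}P_i . \tag{11}$$

Take $j_1,j_2$ from Lemma 4. Define $r'$ by letting each $i\in A$ with $\bar y_i>\delta_i$ upload at full rate to a host in $\{j_1,j_2\}$ of price $\bar y_i$. That price is positive, so the receiver is a client other than $i$. The download capacities are respected by assumption, so $r'\in\mathcal R_2$.

All active hosts of $r'$ lie in $A$. The right side of (11) is therefore at most $y\cdot r'-w(r')\le0$. So $z$ is a certificate, and (3) gives $e^*=e_2$ in both models.

It remains to show that program (4) has value $e_2$. By the max-flow min-cut theorem, its flow condition is the same as the cut condition (1).

Given a plan on $\mathcal R_2$, assign each nonzero state to a pair $\pi$ of its active hosts that contains all its receivers. Summing durations gives a solution of the program with the same cost.

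Conversely, take a solution of the program. In phase $\pi=\{j,k\}$, let each host serve $j$ and then $k$ for the prescribed times. This divides the phase into $O(n)$ states of $\mathcal R_2$. The hosts of $\pi$ are active for time at most $\ell_\pi$, and the others only while they upload. The result is a plan on $\mathcal R_2$ whose cost is at most (4). ∎

### F. Proof of Theorem 6

*(a)* Apply Lemma 2 with the distinct upload capacities as $\sigma_1,\dots,\sigma_q$, and with $M=N$. Let $f_i(\mathbf a,\mathbf b)=p_i(\sigma\cdot\mathbf a,\sigma\cdot\mathbf b)$ if $\sigma\cdot\mathbf b\le d_i$ and $\mathbf a$ is either zero or the unit vector of the type with rate $u_i$. Let $f_i=+\infty$ otherwise. The patterns of finite cost are exactly the full-rate states, and each has at most $N$ connections. We can therefore find a profitable state or conclude that $z$ is a certificate. This is a $1$-test.

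There are finitely many full-rate states, so $e^*$ is attained at a vertex of the polyhedron of all plans. The output of Algorithm 2 is also a vertex of this polyhedron, because restricting the set of states defines a face. This includes the single-link plan, which is the only vertex of its face.

By Lemma 3(i), the positive coordinates of a vertex solve a nonsingular system of at most $2n$ equations. Its coefficients are integers in $[0,U]$, and its right-hand sides are $1$. The powers $w(r)$ are integers. By Cramer's rule, the cost of a vertex has denominator at most $\Gamma=(2n)!\,U^{2n}$. Distinct vertex costs thus differ by at least $\Gamma^{-2}$, and Lemma 1 with $\eta=\Gamma^{-2}/2$ yields an optimal plan.

*(b)* Obtain $\tilde u_i$ from $u_i$ by keeping its $\lceil\log_2(1/\epsilon)\rceil+1$ leading binary digits and setting the others to zero. Then $(1-\epsilon)u_i\le\tilde u_i\le u_i$, and each interval $[2^k,2^{k+1})$ contains at most $2/\epsilon$ distinct reduced values.

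A plan for the original system becomes a plan for the reduced one if we keep the links, lower the rates, and divide the durations by $1-\epsilon$. The reduced optimum is therefore at most $e^*/(1-\epsilon)$.

We now give a $(1-\epsilon)^{-2}$-test for the reduced system. Define $\Lambda$, $\kappa$, $z'$ and $y$ as in the proof of Theorem 4. For each reduced capacity $v$, run the computation of part (a) on $z'$, using only the types with rates in $[\kappa v,v]$. Hosts of other types may receive but not upload. The number of types used is $O(\epsilon^{-1}\log(N/\epsilon))$. Return a profitable state if one is found.

Suppose that some state satisfies (9). Turn off its links of price zero, and let $v$ be the largest remaining rate. By (8), $y\cdot r\ge\epsilon\Lambda v/(2n)$. Turning off the links of rate below $\kappa v$ loses revenue at most $N\kappa v\Lambda\le\epsilon\,y\cdot r$, and does not increase the power. The remaining state is profitable and is considered in the run for $v$.

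Hence, if no run finds a profitable state, $(1-\epsilon)z'$ is a certificate for the reduced system. Lemma 1 with $\eta=\epsilon/u_S$ gives cost at most $\big((1-\epsilon)^{-3}+\epsilon\big)e^*$.

*(c)* Call a state with one receiver a *star*. Given $z$, write $y=y^z$. For each client $j$, form a knapsack instance of capacity $d_j$. Each host $i\ne j$ is an item of size $u_i$ and profit $u_i(y_{ij}-\delta_i)-P_i$, and items of nonpositive profit are dropped. The knapsack FPTAS [18] finds a feasible set whose profit is at least the optimum divided by $1+\epsilon$. If this profit exceeds $P_j$, return the corresponding star, whose revenue exceeds its power.

If no star is returned, the knapsack optimum for each $j$ is at most $(1+\epsilon)P_j$. Every star $r$ with receiver $j$ then satisfies $y\cdot r-w(r)\le\epsilon P_j\le\epsilon w(r)$.

Any full-rate state splits into stars, one for each receiver. The revenues of these stars add up to the revenue of the state. Their powers add up to at most twice its power, since each host appears at most once as a sender and at most once as a receiver. So $z/(2+2\epsilon)$ is a certificate, and we have a $(2+2\epsilon)$-test that returns only stars.

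Lemma 1 with $\eta=\epsilon/u_S$ gives a plan of stars of cost at most $(2+3\epsilon)e^*$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎
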